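# THE FASTEST LAW OF LARGE NUMBERS FOR BOUNDED NONDEGENERATE CONDITIONALLY IDENTICALLY DISTRIBUTED SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(X_n)$ be conditionally identically distributed (c.i.d.) and $f$ a bounded measurable function. Denote by $V$ and $L$ the a.s. limits of the sample mean $M_n$ and of the sample variance of $f(X_1),\ldots,f(X_n)$. For exchangeable data, $M_n-V$ has order $n^{-1/2}$ on $\{L>0\}$. We show that c.i.d. data can converge faster, and we find by how much. Let $(b_n)$ be positive and nondecreasing. If $\sum_n b_n^{-3}=\infty$, then $n(M_n-V)/b_n$ is not tight on any non-null subset of $\{L>0\}$. If $\sum_n b_n^{-3}<\infty$, and $f$ is nondegenerate under the initial law, the recursive predictive rule of Berti, Dreassi, Pratelli and Rigo admits weights for which $L>0$ and $n(M_n-V)/b_n\to0$ a.s. The critical rate is therefore $n^{-2/3}$. We also characterize the laws that are absolutely continuous with respect to some c.i.d. law, when the state space is finite and the predictive probabilities are eventually bounded away from zero. They are the laws whose predictive distributions have summable drift, up to a square summable error.

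*2020 Mathematics Subject Classification.* 60G09, 60F15, 60G25, 60G30, 62F15.

*Key words and phrases.* Absolute continuity, Conditional identity in distribution, Integral test, Law of large numbers, Predictive distribution, Upcrossing.

## 1. Introduction

In what follows, $(S,\mathcal B)$ is a standard Borel space and $X_1,X_2,\ldots$ are the coordinates on $S^\infty$. We set $\mathcal F_n=\sigma(X_1,\ldots,X_n)$, with $\mathcal F_0$ trivial. A *law* is a probability measure on $\mathcal B^\infty$. A *strategy* is a sequence $(\sigma_n:n\ge0)$ of random probability measures on $\mathcal B$ adapted to $(\mathcal F_n)$. Each strategy determines a unique law $P$ such that

$$\sigma_n=P(X_{n+1}\in\cdot\mid\mathcal F_n)\quad\text{a.s.}$$

We write $\sigma_n(f)$ for $\int f\,d\sigma_n$. The law $P$ is *conditionally identically distributed* (c.i.d.) if

$$P(X_k\in\cdot\mid\mathcal F_n)=\sigma_n\quad\text{a.s. for all }k>n\ge0.\tag{1}$$

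This notion comes from [3] and [13]. It is used in place of exchangeability when Bayesian inference is based directly on predictive distributions; see [6], [10]. A basic example, proposed in [6] and studied in [7], is the recursion

$$\sigma_{n+1}=q_n\,\sigma_n+(1-q_n)\,\delta_{X_{n+1}},\tag{2}$$

where the weight $q_n\in[0,1]$ is any measurable function of $(X_1,\ldots,X_n)$.

**1.1. Sample means of c.i.d. data.** Let $P$ be c.i.d. and $f:S\to\mathbb R$ bounded and measurable. By [3], there are random variables $V$ and $L$ such that

$$M_n=\frac1n\sum_{k=1}^nf(X_k)\xrightarrow{a.s.}V\quad\text{and}\quad\frac1n\sum_{k=1}^n\{f(X_k)-M_n\}^2\xrightarrow{a.s.}L.$$

If $P$ is exchangeable, $\sqrt n\,(M_n-V)$ converges stably to the Gaussian kernel $\mathcal N(0,L)$. Berti, Dreassi, Pratelli and Rigo [7] obtain the same limit under (2), assuming that $q_n$ is nondecreasing and $\sum_nE(1-q_n)<\infty$. Other sufficient conditions for a CLT on the scale $\sqrt n$ are in [2], [3], [5]. Faster rates are known for the different quantity $M_n-\sigma_n(f)$; see [4].

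It is also shown in [7] that $X_n$ converges a.s. if the $q_n$ are bounded away from 0 and 1. So the weights can suppress the fluctuations of the data altogether, but then $L=0$. This raises the question of what the weights can do to $M_n-V$ while the data keep fluctuating, that is, while $L>0$. We are not aware of an earlier lower bound valid for all c.i.d. laws on $\{L>0\}$, nor of an example there with a rate faster than $n^{-1/2}$.

**1.2. Laws dominated by a c.i.d. law.** Behind this question lies a broader one: which asymptotic behaviors become possible when exchangeability is weakened to (1)? A precise version is to describe the laws $Q$ such that $Q\ll P$ for some c.i.d. $P$. For such a pair, the predictions of $P$ about the whole future merge with those of $Q$ in total variation, $Q$-a.s. [8].

This problem also bears on recent extensions of (1), where the predictive distributions are allowed a summable drift. Such extensions are the almost c.i.d. sequences of [1], [2] and the quasi-martingale predictives of [15].

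**1.3. Main results.** Let $(b_n)$ be positive and nondecreasing, let $f$ be bounded, and define

$$D_n=n\,(M_n-V).$$

Our main result, Theorems 4 and 7, is the following integral test.

- If $\sum_nb_n^{-3}=\infty$, then, under every c.i.d. law, $\limsup_n|D_n|/b_n=\infty$ a.s. on $\{L>0\}$. In fact, $D_n/b_n$ is not tight on any non-null subset of $\{L>0\}$.
- If $\sum_nb_n^{-3}<\infty$ and $f$ is not $\sigma_0$-a.s. constant, the weights in (2) can be chosen, depending on $f$, so that $L>0$ and $D_n/b_n\to0$ a.s.

Thus, when $L>0$,

$$M_n-V=O\big(n^{-2/3}(\log n)^{a}\big)\quad\text{a.s.}$$

is possible if and only if $a>1/3$. Moreover, the simple rule (2) already attains every such rate that is available in the whole c.i.d. class.

Second moments do not detect this phenomenon. By Proposition 8, every c.i.d. law satisfies $\limsup_nnE\{(M_n-V)^2\}\ge E(L)/2$, and the constant $1/2$ is sharp.

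The construction rests on the fact that a c.i.d. predictive can follow a target of bounded variation, provided each observation is weighted by the current error. The same idea answers the question of Subsection 1.2 in the following setting. Let $S$ be finite, and let $Q$ have predictive distributions $\alpha_n$ with $\liminf_n\min_s\alpha_n(s)>0$ a.s. Theorem 9 states that:

- $Q\ll P$ for some c.i.d. $P$ if and only if there is a strategy $(\beta_n)$ such that

$$\sum_n\|\alpha_n-\beta_n\|^2<\infty\quad\text{and}\quad\sum_n\big\|E_Q(\beta_{n+1}\mid\mathcal F_n)-\beta_n\big\|<\infty\qquad Q\text{-a.s.}$$

In this setting, therefore, allowing a summable drift produces no behavior that is impossible for c.i.d. data. The lower bound on $\alpha_n$ cannot be dropped (Example 11).

Some ingredients have antecedents in other fields. Reducing the imbalance of a sample by feedback goes back to the biased coin design [9]. Lemma 5 is related to the adaptive pursuit of Brownian motion in [16], where the cost is the energy of the pursuer rather than the total variation of its speed. The weights in Lemma 6 are a variant of the gambler's doubling system. Finally, keeping a martingale close to a given process is the theme of consistent price systems [11]. The additional constraint here is that the martingale must be the predictive distribution of the observations that drive it.

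## 2. Preliminaries

**2.1. Conditionally identically distributed laws.** Condition (1) is equivalent to each of the following; see [3].

- $(\sigma_n(g))$ is a martingale for every bounded measurable $g$.
- $(X_1,\ldots,X_n,X_{n+2})\sim(X_1,\ldots,X_n,X_{n+1})$ for every $n\ge0$.

The second condition is linear in $P$. Hence countable mixtures of c.i.d. laws are c.i.d. For finite $S$, the c.i.d. laws form a convex and weakly compact set.

Given a c.i.d. law and a bounded measurable $f$, we use the notation

$$Z_n=\sigma_n(f),\qquad v_n=\sigma_n(f^2)-Z_n^2,\qquad\xi_n=f(X_n)-Z_{n-1}.$$

Then $Z_n\to V$ and $v_n\to L$ a.s. The $\xi_n$ are bounded martingale differences, and $E(\xi_{n+1}^2\mid\mathcal F_n)=v_n$. We need a version of the stable martingale CLT for late blocks.

**Lemma 1.** *Let $P$ be c.i.d. and $P(A)>0$. Define $N(s,m)=\sum_{k=s+1}^{s+m}\xi_k$. As $s,m\to\infty$, the distribution of*

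$$m^{-1/2}\big(N(s,m),\,N(s+m,m)\big)$$

*under $P(\cdot\mid A)$ converges weakly to $E\{\mathcal N(0,L)\otimes\mathcal N(0,L)\mid A\}$.*

*Proof.* Fix $t',t''\in\mathbb R$. Let $t_k=t'/\sqrt m$ on the first block and $t_k=t''/\sqrt m$ on the second. Since $\xi_k$ is bounded,

$$E\big(e^{\mathrm it_k\xi_k}\mid\mathcal F_{k-1}\big)=e^{-t_k^2v_{k-1}/2}+O(m^{-3/2})$$

uniformly. Replace the factors $e^{\mathrm it_k\xi_k}$ by $e^{-t_k^2v_s/2}$ one at a time, starting from the last. This gives

$$E\Big|E\big(e^{\mathrm i\sum_kt_k\xi_k}\mid\mathcal F_s\big)-e^{-v_s(t'^2+t''^2)/2}\Big|\le C\Big(m^{-1/2}+\sup_{k\ge s}E|v_k-v_s|\Big)\longrightarrow0.$$

It remains to note that $v_s\to L$ and $P(A\mid\mathcal F_s)\to1_A$ in $L^1$. □

**2.2. Oscillations of a martingale around its limit.** The next lemma concerns crossings of a level that depends on the future, so Doob's inequality does not apply. We use instead the uniform approximation of Brownian local time by upcrossings. Sharp forms of this approximation are known [14]; the rough form needed here is derived in the proof.

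**Lemma 2.** *Let $(Z_n)$ be a bounded martingale, with $Z_0$ constant and limit $V$. Let $\delta_i\in(0,1]$ be constants with $\sum_i\delta_i^{1/3}<\infty$. Let $U_i$ be the number of upcrossings of $[V-\delta_i,V+\delta_i]$ by $(Z_n:2^i\le n\le2^{i+1})$. Then $\sum_i\delta_iU_i<\infty$ a.s.*

*Proof.* Assume $Z_0=0$. The conclusion depends only on the distribution of $(Z_n)$. By the Skorokhod representation for martingales [12, Theorem A.1], we may take $Z_n=W_{T_n}$, where $W$ is a Brownian motion, $(T_n)$ is nondecreasing and $E(T_n)=E(Z_n^2)$. Then $T_\infty=\lim_nT_n<\infty$ a.s.

Let $\ell_t^y$ be the jointly continuous local time of $W$, and fix an integer $h\ge1$. For $\epsilon\in\{1,1/2,1/4,\ldots\}$ and $y\in\epsilon\mathbb Z\cap[-h,h]$, let $N_t(y,\epsilon)$ count the upcrossings of $[y,y+\epsilon]$ completed by $W$ up to time $t$.

Let $\Lambda$ be the union of the successive time intervals running from a visit to $(-\infty,y]$ to the next visit to $y+\epsilon$. The local time $\ell^y$ grows only on $\Lambda$, and $(W-y)^+$ gains $\epsilon$ on each completed interval. By Tanaka's formula,

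$$\big|\epsilon N_t(y,\epsilon)-\tfrac12\ell_t^y-G_t\big|\le\epsilon,\qquad\text{where }G_t=\int_0^t1_\Lambda(s)\,1_{\{W_s>y\}}\,dW_s.$$

Now $\langle G\rangle_h\le\int_y^{y+\epsilon}\ell_h^x\,dx$ and $\sup_xE\{(\ell_h^x)^6\}<\infty$. By the Burkholder–Davis–Gundy and Jensen inequalities, $E\{\sup_{t\le h}G_t^{12}\}\le C_h\epsilon^6$. Therefore

$$P\Big(\sup_{t\le h}|G_t|>\epsilon^{1/3}\Big)\le C_h\,\epsilon^2.$$

This bound is summable over all pairs $(\epsilon,y)$. Hence, a.s., there is $C<\infty$ such that

$$\sup_{t\le h}\big|\epsilon N_t(y,\epsilon)-\tfrac12\ell_t^y\big|\le C\epsilon^{1/3}\quad\text{for all }(\epsilon,y).$$

Also, a.s., $x\mapsto\ell_t^x$ is Hölder of order $1/3$ uniformly in $t\le h$; see [17, Chapter VI].

Fix a path on which both facts hold for every $h$, and take $h>T_\infty+|V|+1$. For each $i$, choose a dyadic $\epsilon\in(\delta_i/2,\delta_i]$ and let $y=\epsilon\lfloor V/\epsilon\rfloor$. Then $[y,y+\epsilon]\subset[V-\delta_i,V+\delta_i]$. With $s=T_{2^i}$ and $t=T_{2^{i+1}}$, it follows that

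$$\delta_iU_i\le2\epsilon\{N_t(y,\epsilon)-N_s(y,\epsilon)\}\le\ell_t^V-\ell_s^V+C'\delta_i^{1/3},$$

where $C'$ does not depend on $i$. So $\sum_i\delta_iU_i\le\ell_h^V+C'\sum_i\delta_i^{1/3}<\infty$. □

**2.3. Absolute continuity.** We quote two classical results. Part (a) is due to Kabanov, Liptser and Shiryaev; see [19, Chapter VII, §6]. Part (b) is the Glicksberg–König–Seever decomposition, which rests on a lemma of Rainwater; see [18, Section 9.4].

**Theorem 3.** *Let $S$ be finite and let $Q$ be a law with predictive distributions $\alpha_n$.*

**(a)** *Let $P$ be a law with predictive distributions $\sigma_n$, such that $Q\ll P$ on each $\mathcal F_n$. Define*

$$H=\Big\{\sum_n\sum_{s\in S}\big(\sqrt{\alpha_n(s)}-\sqrt{\sigma_n(s)}\big)^2<\infty\Big\}.$$

*Then $Q(\cdot\cap H)\ll P$ and $Q(\cdot\cap H^c)\perp P$.*

**(b)** *Let $\mathcal M$ be a nonempty, convex and weakly compact set of laws. Then $Q$ is the sum of two measures $Q_1$ and $Q_2$, where $Q_1\ll P$ for some $P\in\mathcal M$, and $Q_2$ is carried by a Borel set that is null for every $P\in\mathcal M$.*

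## 3. Results

**3.1. The integral test.** We first prove the lower bound. The idea is that, over a block of length of order $b^2$, the sum of the $\xi_k$ has order $b$. If $D_n$ is to remain in $[-b,b]$, then $Z_n-V$ must cancel this sum by taking values of order $1/b$, with a sign that varies from block to block. So $(Z_n)$ oscillates around $V$ by an amount $b^{-3}$ per unit of time, and Lemma 2 requires the total to be finite.

**Theorem 4.** *Let $P$ be c.i.d. and $f$ bounded and measurable. Let $(b_n)$ be positive and nondecreasing, with $\sum_nb_n^{-3}=\infty$. If $A\subset\{L>0\}$ and $P(A)>0$, the sequence $(D_n/b_n)$ is not tight under $P(\cdot\mid A)$. In particular,*

$$\limsup_n|D_n|/b_n=\infty\quad\text{a.s. on }\{L>0\}.$$

*Proof.* Suppose $(D_n/b_n)$ is tight under $P(\cdot\mid A)$. By shrinking $A$, we may assume $A\subset\{L>l\}$ for some $l\in(0,1)$.

We may also replace $b_n$ by $b_n\vee n^{1/3}$. This preserves tightness. It preserves the divergence of the series as well. Indeed, if infinitely many terms are changed, the nonincreasing sequence $b_n^{-3}\wedge n^{-1}$ equals $1/n$ infinitely often, and so is not summable.

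Let $B_i=b_{2^{i+1}}$ and $I=\{i:B_i\le2^{2i/5}\}$. By condensation, $\sum_i2^iB_i^{-3}=\infty$. The indices outside $I$ contribute at most $\sum_i2^{-i/5}$, so that

$$\sum_{i\in I}2^iB_i^{-3}=\infty.\tag{3}$$

Take $K\ge1$ such that $P(|D_n|>Kb_n\mid A)\le1/240$ for all $n$, and define

$$m_i=\big\lceil16K^2B_i^2/l\big\rceil,\qquad\delta_i=\tfrac12\sqrt{l/m_i},\qquad J_i=\big\lfloor2^{i-1}/m_i\big\rfloor.$$

Since $B_i\ge2^{i/3}$, we have $m_i\to\infty$ and $\sum_i\delta_i^{1/3}<\infty$. Along $I$ we have $J_i\to\infty$, and $\delta_iJ_i$ is asymptotic to a positive multiple of $2^iB_i^{-3}$.

For $i\in I$ and $0\le j<J_i$, write $m=m_i$ and $s=2^i+2jm$. Let $G_{i,j}$ be the event that

$$N(s,m)>\sqrt{lm},\qquad N(s+m,m)<-\sqrt{lm},\tag{4}$$

and that $|D_s|$, $|D_{s+m}|$, $|D_{s+2m}|$ are all at most $KB_i$.

Let $\Phi$ be the standard normal distribution function. Since $L>l$ on $A$ and $\{1-\Phi(1)\}^2>1/40$, Lemma 1 gives an $i_0$ such that (4) has conditional probability at least $1/40$ for all $i\ge i_0$ and all $j$. Hence

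$$P(G_{i,j}\mid A)\ge\frac1{40}-\frac3{240}=\frac1{80}\qquad\text{for }i\in I,\ i\ge i_0.$$

On $G_{i,j}$, since $2KB_i\le\frac12\sqrt{lm}$,

$$\sum_{k=s}^{s+m-1}(Z_k-V)=D_{s+m}-D_s-N(s,m)\le-\tfrac12\sqrt{lm}=-m\delta_i.$$

Thus $Z_k\le V-\delta_i$ for some $k\in[s,s+m)$. In the same way, $Z_k\ge V+\delta_i$ for some $k\in[s+m,s+2m)$. In the notation of Lemma 2, this shows that $U_i\ge\sum_j1_{G_{i,j}}$.

By Lemma 2, there is a constant $C$ such that $F=\{\sum_i\delta_iU_i\le C\}$ satisfies $P(F\mid A)\ge1-1/160$. Then

$$C\ge\sum_{i\in I,\,i\ge i_0}\delta_i\sum_{j<J_i}P(G_{i,j}\cap F\mid A)\ge\frac1{160}\sum_{i\in I,\,i\ge i_0}\delta_iJ_i,$$

which contradicts (3). The last assertion follows by taking $A=\{L>0,\ \sup_n|D_n|/b_n<\infty\}$. □

The converse takes two steps. The first produces a drift of finite total variation that confines a martingale. The second makes the predictive mean under (2) follow such a drift.

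**Lemma 5.** *Fix $r\ge0$ and constants $8\le b_{r+1}\le b_{r+2}\le\ldots$ There are Borel functions $u_n=u_n(\xi_{r+1},\ldots,\xi_n)\in[-1,1]$, with $u_r=0$, having the following property. If $(\xi_n:n>r)$ is any martingale difference sequence with $|\xi_n|\le1$, and $Y_n=\sum_{k=r+1}^n(\xi_k+u_{k-1})$, then*

$$|Y_n|\le3b_n\ \text{ for all }n>r\qquad\text{and}\qquad E\sum_{n\ge r}|u_{n+1}-u_n|\le31\sum_{n>r}b_n^{-3}.$$

*Proof.* We alternate passive and active phases. A passive phase starts at a time $\rho$ with $|Y_\rho|\le2$, the first one at $\rho=r$. During this phase $u_n=0$. It ends at

$$\tau=\inf\{n>\rho:|Y_n|\ge b_n\},$$

when an active phase starts. Let $b=b_\tau$. By symmetry, we describe the case $Y_\tau>0$, so that $b\le Y_\tau<b+1$. Define

$$y_j=(2-2^{-j})\,b,\qquad s_j=1\wedge(2^{j+3}/b),\qquad J=\min\{j\ge0:s_j=1\}.$$

The *level* at time $n\ge\tau$ is the largest $j\le J$ such that $\max_{\tau\le k\le n}Y_k\ge y_j$. At level $j$, set $u_n=-s_j$. The active phase ends at the first $n$ with $Y_n\le0$. At that time $|Y_n|\le2$, and a new passive phase starts.

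In an active phase, $Y$ increases by at most 1 per step. For $j<J$, the gap $y_{j+1}-y_j=2^{-j-1}b$ exceeds 4. Hence no level is skipped, and level $j$ is entered at a point below $y_j+1$. At level $J$, the process $Y$ cannot increase. So $Y_n\le2b+1$ throughout the phase, and the first claim follows.

While the level is $j<J$, the process $\exp(2s_jY_n)$ is a supermartingale, by Hoeffding's lemma. To reach the next level, $Y$ must rise by at least $\frac34\,2^{-j-1}b$. Given the past, this has probability at most

$$\exp\big(-2s_j\cdot\tfrac34\,2^{-j-1}b\big)=e^{-6}.$$

The variation of $u$ due to one active phase, including the initial and final jumps, is at most twice the largest speed used. Given the past at time $\tau$, its expectation is therefore at most

$$\sum_{j\ge0}2\,e^{-6j}\,2^{j+3}/b\le17/b_\tau.$$

Finally, since $(b_n)$ is nondecreasing, $(Y_n-Y_\rho)^2b_n^{-3}-\sum_{\rho<k\le n}b_k^{-3}$ is a supermartingale between $\rho$ and $\tau$, starting from 0. On $\{\tau<\infty\}$ we have $|Y_\tau-Y_\rho|\ge\frac34b_\tau$. By optional stopping and Fatou's lemma,

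$$E\big\{b_\tau^{-1}1_{\{\tau<\infty\}}\big\}\le\frac{16}9\,E\sum_{\rho<k\le\tau}b_k^{-3}.$$

The passive phases are disjoint and $17\cdot16/9<31$. Summing over them proves the second claim. □

In the next lemma, the values of $X_1,\ldots,X_r$ are fixed and probabilities are conditional on them.

**Lemma 6.** *Assume (2), $0\le f\le1$ and $v_r>0$. Let $(\theta_n:n\ge r)$ be a real adapted sequence such that $\theta_r=Z_r$ and $E\sum_{n\ge r}|\theta_{n+1}-\theta_n|\le\epsilon<\infty$. Define*

$$e_n=Z_n-\theta_n,\qquad T=\inf\{n\ge r:\ |e_n|>1/2\ \text{ or }\ v_n<v_r/2\},$$

*and suppose that*

$$q_n=1-|e_n|\quad\text{for }r\le n<T.$$

*Then $P(T<\infty)\le16\sqrt\epsilon/v_r$, and $\sum_{r\le n<T}|e_n|^p<\infty$ a.s. for every $p>1$.*

*Proof.* By (2), $Z_{n+1}=Z_n+(1-q_n)\xi_{n+1}$. Let $\eta_{n+1}=\operatorname{sgn}(e_n)\,\xi_{n+1}$, which lies in $[-1,1]$ and has conditional mean 0. On $\{n<T\}$,

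$$|e_{n+1}|\le|e_n|\,(1+\eta_{n+1})+|\theta_{n+1}-\theta_n|.\tag{5}$$

Since $e_r=0$, it follows that $E|e_{n\wedge T}|\le\epsilon$. Consequently,

$$E\{(Z_{n\wedge T}-Z_r)^2\}\le E|Z_{n\wedge T}-Z_r|\le2\epsilon.$$

Let $Z_n^*=\sigma_n(f^2)$. The map $x\mapsto x^2$ is 2-Lipschitz on $[0,1]$, so each increment of $Z^*$ has conditional variance at most 4 times that of the corresponding increment of $Z$. Hence $E\{(Z^*_{n\wedge T}-Z_r^*)^2\}\le8\epsilon$. As $v_n=Z_n^*-Z_n^2$, we obtain

$$E|v_{n\wedge T}-v_r|\le\sqrt{8\epsilon}+4\epsilon.$$

For $\epsilon\le1$, Markov's inequality now yields

$$P(T\le n)\le2\epsilon+2\big(\sqrt{8\epsilon}+4\epsilon\big)/v_r\le16\sqrt\epsilon/v_r.$$

This proves the first claim, which is trivial for $\epsilon>1$.

Next, fix $t>0$ and let $\kappa_n=|e_n|/(t+|e_n|)$. By (5), on $\{n<T\}$,

$$\log(t+|e_{n+1}|)\le\log(t+|e_n|)+\log(1+\kappa_n\eta_{n+1})+|\theta_{n+1}-\theta_n|/t.$$

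Since $\log(1+x)\le x-x^2/4$ for $-1<x\le1$, on the same event

$$E\{\log(1+\kappa_n\eta_{n+1})\mid\mathcal F_n\}\le-\frac{\kappa_n^2v_n}4\le-\frac{v_r}{32}\,1_{\{|e_n|\ge t\}}.$$

Sum over $n$, and note that $\log(t+|e_n|)$ is smallest at $n=r$. This gives

$$E\,\#\{r\le n<T:|e_n|\ge t\}\le\frac{32\,\epsilon}{v_r\,t}.$$

Multiplying by $pt^{p-1}$ and integrating over $0<t\le1/2$ shows that $E\sum_{r\le n<T}|e_n|^p<\infty$. □

We can now prove the converse of Theorem 4, which is the case $c_n=0$ of the next result.

**Theorem 7.** *Fix $\sigma_0$ and a bounded measurable $f$ that is not $\sigma_0$-a.s. constant. Let $(b_n)$ be positive and nondecreasing, with $\sum_nb_n^{-3}<\infty$. Let $(c_n)$ be a real sequence whose increments $\dot c_n=c_{n+1}-c_n$ satisfy $\dot c_n\to0$ and $\sum_n|\dot c_{n+1}-\dot c_n|<\infty$. Then there are weights $q_n\in[1/2,1]$ such that, under the c.i.d. law defined by (2),*

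$$L>0\qquad\text{and}\qquad D_n=c_n+o(b_n)\quad\text{a.s.}$$

*Moreover, $\sum_n(1-q_n)^p<\infty$ a.s. for every $p>1$.*

*Proof.* After an affine change of $f$, and the corresponding rescaling of $c_n$, assume $0\le f\le1$.

The sequence $a_n=b_n^{-3}$ is nonincreasing and summable, so $na_n\to0$. Take $n_1<n_2<\ldots$ such that $n_ja_{n_j}+\sum_{n>n_j}a_n\le2^{-j}$, and define $\tilde b_n$ by

$$\tilde b_n^{-3}=n^{-3/2}+\sum_ja_{n\vee n_j}.$$

Then $(\tilde b_n)$ is nondecreasing, $\sum_n\tilde b_n^{-3}<\infty$, $\tilde b_n\le\sqrt n$ and $\tilde b_n=o(b_n)$. The first two properties imply $n^{1/3}=o(\tilde b_n)$. Let

$$\epsilon(r)=31\sum_{n>r}\tilde b_n^{-3}+\sum_{n\ge r}|\dot c_{n+1}-\dot c_n|,$$

so that $\epsilon(r)\to0$ as $r\to\infty$.

The weights are defined through a sequence of attempts. All of them will be at least $1/2$. Since (2) gives

$$v_{n+1}=q_nv_n+q_n(1-q_n)\,\xi_{n+1}^2,$$

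we shall have $v_n>0$ for all $n$.

Let $T_0=0$. If $T_{k-1}<\infty$, let $r_k$ be the least $r>T_{k-1}$ such that

$$\tilde b_r\ge8\qquad\text{and}\qquad32\sqrt{\epsilon(r)}\le v_{T_{k-1}}.$$

Put $q_n=1$ for $T_{k-1}\le n<r_k$, so that $v_{r_k}=v_{T_{k-1}}$. The $k$-th attempt starts at $r=r_k$. Let $(u_n)$ be given by Lemma 5, applied to $(\tilde b_n)$ and to $\xi_n=f(X_n)-Z_{n-1}$. Define the target

$$\theta_n=Z_r+u_n+\dot c_n-\dot c_r,\qquad n\ge r.$$

Let $e_n$ and $T_k=T$ be as in Lemma 6, and put $q_n=1-|e_n|$ for $r_k\le n<T_k$. This defines each $q_n$ recursively as a measurable function of $(X_1,\ldots,X_n)$.

Under the resulting law, the $\xi_n$ are martingale differences bounded by 1. By Lemma 5, the conditional expected variation of the $k$-th target is at most $\epsilon(r_k)$. By Lemma 6,

$$P(T_k<\infty\mid\mathcal F_{r_k})\le1/2\quad\text{on }\{T_{k-1}<\infty\}.$$

Hence, a.s., some attempt never ends.

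Let $r$ be the starting time of that attempt, and let $\theta=Z_r-\dot c_r$. Then $L\ge v_r/2>0$, and $\sum_n(1-q_n)^p<\infty$ for every $p>1$ by Lemma 6. For $k\ge r$ we have $Z_k=\theta+\dot c_k+u_k+e_k$. Therefore

$$\sum_{k=r+1}^nf(X_k)=(n-r)\,\theta+(c_n-c_r)+Y_n+\sum_{k=r}^{n-1}e_k.$$

Here $|Y_n|\le3\tilde b_n$. By Hölder's inequality with $p=5/4$, the last sum is $O(n^{1/5})$. Thus

$$nM_n=n\theta+c_n+O(\tilde b_n).$$

Both $c_n$ and $\tilde b_n$ are $o(n)$, so that $V=\theta$. It follows that $D_n=c_n+O(\tilde b_n)=c_n+o(b_n)$. □

Theorem 7 shows how strongly credible intervals for $V$ depend on the weights. Take $b_n=n^{2/5}$. If $c_n=c\sqrt n$, then $\sqrt n\,(M_n-V)\to c$ a.s., for any prescribed $c\in\mathbb R$. Now consider the usual interval centered at $M_n$, with half-width a fixed positive multiple of the sample standard deviation divided by $\sqrt n$. If $c_n=0$, it a.s. contains $V$ for all large $n$. If $c_n=n^{3/4}$, it a.s. misses $V$ for all large $n$.

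In mean square, c.i.d. data can improve on the exchangeable value $E(L)/n$ by a factor of 2 at most, in the following sense.

**Proposition 8.** *For every c.i.d. law and every bounded measurable $f$,*

$$\limsup_n\,nE\{(M_n-V)^2\}\ge E(L)/2.$$

*Under (2) with $1-q_{n-1}=1/(2n)$, one has $nE\{(M_n-V)^2\}\to E(L)/2=v_0/\pi$.*

*Proof.* Let $\Delta_k=Z_k-Z_{k-1}$. We use the standard decomposition (cf. [5])

$$M_n-V=\frac1n\sum_{k\le n}(\xi_k-k\Delta_k)-\sum_{k>n}\Delta_k.$$

Let $x_k=E\{(\xi_k-k\Delta_k)^2\}$ and $y_k=E\{(k\Delta_k)^2\}$. By orthogonality,

$$E\{(M_n-V)^2\}=\frac1{n^2}\sum_{k\le n}x_k+\sum_{k>n}\frac{y_k}{k^2}.\tag{6}$$

Fix $\eta\in(0,1)$ and sum (6) over $n\le N$. For $1/\eta\le k\le\eta N$, both $x_k$ and $y_k$ receive a coefficient of at least $(1-\eta)/k$. Also, $x_k+y_k\ge E(\xi_k^2)/2\to E(L)/2$. Letting $\eta\to0$, we obtain

$$\liminf_N\frac1{\log N}\sum_{n\le N}E\{(M_n-V)^2\}\ge\frac{E(L)}2,$$

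which implies the first claim.

If $1-q_{k-1}=1/(2k)$, then $k\Delta_k=\xi_k/2$. So $x_k=y_k\to E(L)/4$, and (6) gives the limit. Finally, $E(L)=v_0\prod_{k\ge1}\{1-1/(4k^2)\}=2v_0/\pi$. □

**3.2. Domination by a c.i.d. law.** From now on, $S$ is finite. Measures on $S$ are identified with vectors, and $\|\cdot\|$ is the $\ell^1$ norm. For a strategy $(\beta_n)$ and $y\in S$, we write

$$\beta_{n+1}^y=\beta_{n+1}(X_1,\ldots,X_n,y).$$

Thus $\beta_{n+1}^y$ is $\mathcal F_n$-measurable.

**Theorem 9.** *Let $S$ be finite, and let $Q$ be a law whose predictive distributions $\alpha_n$ satisfy*

$$\liminf_n\,\min_{s\in S}\alpha_n(s)>0\quad Q\text{-a.s.}\tag{7}$$

*The following conditions are equivalent.*

**(i)** *$Q(A)=1$ for every $A\in\mathcal B^\infty$ that has probability 1 under all c.i.d. laws.*

**(ii)** *$Q\ll P$ for some c.i.d. law $P$.*

**(iii)** *There is a strategy $(\beta_n)$ such that*

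$$\sum_n\|\alpha_n-\beta_n\|^2<\infty\quad\text{and}\quad\sum_n\big\|E_Q(\beta_{n+1}\mid\mathcal F_n)-\beta_n\big\|<\infty\qquad Q\text{-a.s.}$$

*Proof.* Clearly (ii) implies (i). The converse follows from Theorem 3(b), applied to the set of c.i.d. laws.

*(ii) ⇒ (iii).* Let $(\beta_n)$ be the predictive distributions of $P$. By Theorem 3(a), $\sum_n\|\alpha_n-\beta_n\|^2<\infty$ $Q$-a.s. In particular, (7) also holds with $\beta_n$ in place of $\alpha_n$. Since $(\beta_n)$ is a bounded $P$-martingale,

$$\sum_n\sum_y\beta_n(y)\,\|\beta_{n+1}^y-\beta_n\|^2<\infty$$

$P$-a.s., and hence $Q$-a.s. Therefore

$$\gamma_n=\max_y\|\beta_{n+1}^y-\beta_n\|\tag{8}$$

is square summable $Q$-a.s. By the martingale property under $P$,

$$E_Q(\beta_{n+1}\mid\mathcal F_n)-\beta_n=\sum_y\{\alpha_n(y)-\beta_n(y)\}\,(\beta_{n+1}^y-\beta_n).$$

The norm of this vector is at most $\|\alpha_n-\beta_n\|\,\gamma_n$, which is summable by the Cauchy–Schwarz inequality.

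*(iii) ⇒ (ii).* Define $\gamma_n$ by (8), and let

$$a_n=\sum_y\alpha_n(y)\beta_{n+1}^y-\beta_n,\qquad d_n=\|\alpha_n-\beta_n\|,\qquad g_n=\|a_n\|+d_n^2+3\gamma_n^2.$$

All of these are $\mathcal F_n$-measurable. We first show that

$$\sum_ng_n<\infty\quad Q\text{-a.s.}\tag{9}$$

For each $s\in S$,

$$E_Q\big\{(\beta_{n+1}(s)-\beta_n(s))^2\mid\mathcal F_n\big\}\le E_Q\big\{\beta_{n+1}(s)^2\mid\mathcal F_n\big\}-\beta_n(s)^2+2\|a_n\|.$$

Sum over those $n$ for which $\sum_{k\le n}\|a_k\|\le K$. The sum of the left-hand sides has expectation at most $1+2K$. Letting $K\to\infty$ gives $\sum_n\sum_y\alpha_n(y)\|\beta_{n+1}^y-\beta_n\|^2<\infty$ $Q$-a.s. By (7), $\sum_n\gamma_n^2<\infty$, and (9) follows.

Fix $\delta\in(0,1)$. By (7), (9) and $d_n\to0$, we can choose first $\eta\in(0,1)$ and then $r$ so that, with $\epsilon=\delta\eta^2/64$,

$$Q\Big(\min_s\beta_n(s)\ge\eta\ \text{ for all }n\ge r,\quad\sum_{n\ge r}g_n\le\epsilon\Big)\ge1-\delta.\tag{10}$$

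We now construct probability vectors $(\pi_n:n\ge r)$ that follow $(\beta_n)$. Let $\pi_r=\beta_r$ and $e_n=\pi_n-\beta_n$. Let $T$ be the first $n\ge r$ at which

$$\min_s\beta_n(s)<\eta\qquad\text{or}\qquad\sum_{k=r}^ng_k>\epsilon\qquad\text{or}\qquad\|e_n\|>\eta/4.$$

For $n\ge T$, set $\pi_{n+1}=\pi_n$. For $r\le n<T$, let $A_n=\{s:e_n(s)>0\}$ and $h_n=1_{A_n}-\pi_n(A_n)$, and define

$$\pi_{n+1}^y=\pi_n+\Big\{\beta_{n+1}^y-\sum_z\pi_n(z)\,\beta_{n+1}^z\Big\}+h_n(y)\,e_n.\tag{11}$$

The entries of this vector add up to 1. Since $\gamma_n\le\eta/8$ for $n<T$, each entry is at least $\eta-2\|e_n\|-2\gamma_n\ge\eta/4$. So (11) is a probability vector. Both correction terms in (11) are centered under $\pi_n$, and therefore

$$\sum_y\pi_n(y)\,\pi_{n+1}^y=\pi_n\quad\text{for all }n\ge r.\tag{12}$$

For $x\in S^r$, let $P_x$ be the law whose predictive distribution is $\pi_n$ if $n\ge r$ and $(X_1,\ldots,X_r)=x$, and is the constant vector $\beta_r(x)$ in all other cases. By (12), $P_x$ is c.i.d.

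Next we estimate the error under $Q$. On $\{n<T\}$, formula (11) gives

$$e_{n+1}=\{1+h_n(X_{n+1})\}\,e_n-a_n-\sum_z\{\pi_n(z)-\alpha_n(z)\}\,(\beta_{n+1}^z-\beta_n).$$

Moreover, $1+h_n\ge0$ and

$$\alpha_n(h_n)=\alpha_n(A_n)-\pi_n(A_n)\le\tfrac12\,(d_n-\|e_n\|).$$

Hence, on $\{n<T\}$,

$$\begin{aligned}E_Q\big(\|e_{n+1}\|\mid\mathcal F_n\big)&\le\|e_n\|-\tfrac12\|e_n\|^2+\tfrac12\|e_n\|d_n+\|a_n\|+(\|e_n\|+d_n)\,\gamma_n\\&\le\|e_n\|-\tfrac14\|e_n\|^2+g_n.\end{aligned}$$

The second line uses $\frac12\|e_n\|d_n\le\frac18\|e_n\|^2+\frac12d_n^2$, together with $\|e_n\|\gamma_n\le\frac18\|e_n\|^2+2\gamma_n^2$ and $2d_n\gamma_n\le d_n^2+\gamma_n^2$. Summing, we obtain

$$E_Q\|e_{n\wedge T}\|+\frac14\,E_Q\sum_{r\le k<n\wedge T}\|e_k\|^2\le\epsilon\quad\text{for all }n\ge r.$$

This has two consequences. First, $Q(T<\infty,\ \|e_T\|>\eta/4)\le4\epsilon/\eta\le\delta$, so that $Q(T=\infty)\ge1-2\delta$ by (10). Second, $\sum_n\|\alpha_n-\pi_n\|^2<\infty$ $Q$-a.s. on $\{T=\infty\}$.

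If $\min_s\beta_r(x)(s)\ge\eta$, all predictive probabilities of $P_x$ are at least $\eta/4$. Theorem 3(a) then shows that the restriction of $Q$ to $\{T=\infty,\ (X_1,\ldots,X_r)=x\}$ is absolutely continuous with respect to $P_x$. For any other $x$, this event is empty.

Thus the average $P^\delta$ of the laws $P_x$ is c.i.d., and every $P^\delta$-null set has $Q$-probability at most $2\delta$. Condition (ii) holds with $P=\sum_{k\ge1}2^{-k}P^{1/(k+1)}$. □

Condition (iii) holds with $\beta_n=\alpha_n$ if $Q$ is almost c.i.d. with a.s. summable parameters [1], [2], or if its predictive distributions form a quasi-martingale [15]. For finite $S$ and under (7), all such laws are therefore dominated by c.i.d. laws. For independent data, the criterion becomes deterministic.

**Corollary 10.** *Let $S$ be finite and $Q=\alpha_0\otimes\alpha_1\otimes\cdots$, where $\liminf_n\min_s\alpha_n(s)>0$. Then $Q$ is dominated by a c.i.d. law if and only if there are nonrandom probability vectors $p_n$ such that*

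$$\sum_n\|\alpha_n-p_n\|^2<\infty\qquad\text{and}\qquad\sum_n\|p_{n+1}-p_n\|<\infty.$$

*Proof.* For sufficiency, take $\beta_n=p_n$ in Theorem 9.

Conversely, let $(\beta_n)$ satisfy (iii). By (9), the event $G=\{\sum_ng_n\le K\}$ has positive probability for some $K$. Define $p_n=E_Q(\beta_n\mid G)$. By Jensen's inequality, $\sum_n\|\alpha_n-p_n\|^2\le K$.

The vectors

$$m_{n+1}=(\beta_{n+1}-\beta_n-a_n)\,1_{\{g_0+\cdots+g_n\le K\}}$$

are $Q$-martingale differences. Since $\|\beta_{n+1}-\beta_n-a_n\|\le2\gamma_n$, they satisfy $\sum_n\|m_{n+1}\|^2\le2K$. With $\rho_n=Q(G\mid\mathcal F_n)$, we have $E_Q(m_{n+1}1_G)=E_Q\{m_{n+1}(\rho_{n+1}-\rho_n)\}$ and $\sum_nE_Q\{(\rho_{n+1}-\rho_n)^2\}\le1$. By the Cauchy–Schwarz inequality,

$$Q(G)\sum_n\|p_{n+1}-p_n\|\le E_Q\Big\{1_G\sum_n\|a_n\|\Big\}+\sum_n\|E_Q(m_{n+1}1_G)\|\le K+\sqrt{2K}.\qquad\square$$

By the theorems of de Finetti and Kakutani, such a product law is dominated by an *exchangeable* law exactly when $(p_n)$ can be taken constant. For these data, then, passing from exchangeability to (1) replaces constant sequences by sequences of bounded variation. For instance, a c.i.d. strategy can merge with independent coin tosses whose success probabilities are $1/2+1/\log(n+10)$.

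We close by showing that (7) cannot be removed.

**Example 11.** Let $S=\{0,1\}$ and $I_j=\{4^j+1,\ldots,4^j+j\}$ for $j\ge1$. Under $Q$, let the $X_n$ be independent, with $Q(X_n=1)=j^{-2}$ for $n\in I_j$ and $Q(X_n=1)=0$ outside the blocks $I_j$. Then (iii) holds with $\beta_n=\alpha_n$. Let $F$ be the event that no 1 occurs outside the blocks. Then $Q(F)=1$, and infinitely many 1's occur $Q$-a.s.

Now let $P$ be any c.i.d. law, and write $Z_n=\sigma_n(1)$ and $z_j=Z_{4^j}$. On $\{X_n=0\}$, the martingale property gives $Z_{n-1}\ge(1-Z_{n-1})Z_n$, that is, $Z_{n-1}\ge Z_n/(1+Z_n)$. Hence, a.s. on $F$,

$$Z_{n-1}\ge\frac{z_j}{1+jz_j}\qquad\text{for }4^j-j<n\le4^j.$$

These times $n$ lie outside the blocks. By the conditional Borel–Cantelli lemma, the sum of the corresponding $Z_{n-1}$ is finite a.s. on $F$. Therefore $\sum_jjz_j<\infty$ a.s. on $F$. By (1),

$$P\big(X_n=1\text{ for some }n\in I_j\mid\mathcal F_{4^j}\big)\le jz_j.$$

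The same lemma now shows that, $P$-a.s. on $F$, only finitely many 1's occur. Thus $Q$ is singular with respect to every c.i.d. law.
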